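# The Memory Required for Minimax Coding of Memoryless Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—The asymptotically minimax codes of Xie and Barron for memoryless sources on $k$ letters store the letter counts. For length $n$ they therefore use about $N_n=\binom{n+k-1}{k-1}$ states. We show that no fixed fraction of these states can be saved: a sequential coder with $S_n$ states can approach the minimax redundancy if and only if $\liminf S_n/N_n\ge1$. With $(1-\delta)N_n$ states, the asymptotic excess redundancy is $(c_k+o(1))\delta^4$ as $\delta\to0$, where $c_k$ is explicit and $c_2=1/(3\pi^2)$. This value is attained by rescaling the counts at a rate that depends on the estimated source. For a $d$-dimensional exponential subfamily, the answer depends on the arithmetic of the sufficient statistic. Asymptotic minimaxity is possible with $O(n^d)$ states exactly when that statistic is lattice valued. For almost every statistic, an excess of $\varepsilon$ takes $n^d\varepsilon^{-d(k-1-d)/(2k-2)+o(1)}$ states.**

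***Index Terms*—Universal noiseless coding, minimax redundancy, finite-state coders, sufficient statistics, Jeffreys' prior.**

## I. Introduction

Let $X_1,\dots,X_n$ be drawn independently from an unknown distribution $p_\theta$ on $\mathfrak X=\{a_1,\dots,a_k\}$. The parameter ranges over the probability simplex $\Theta$, of dimension $d=k-1$. A code is identified with a distribution $q$ on $\mathfrak X^n$, and its redundancy is $D(p_\theta^n\|q)$. Logarithms are natural.

The leading term of the minimax redundancy $R_n=\min_q\max_\theta D(p_\theta^n\|q)$ goes back to Krichevsky and Trofimov [11]; see Rissanen [15] for general families. Clarke and Barron [6] found the constant term on compact sets of interior parameters, and Xie and Barron [18] found it on the whole simplex:

$$R_n=\frac d2\log\frac n{2\pi e}+\log\int_\Theta\sqrt{\det I(\theta)}\,d\theta+o(1).\tag{1}$$

Here $I(\theta)$ is the Fisher information. In both settings the Bayes redundancy under Jeffreys' prior $w^*\propto\sqrt{\det I}$ is also $R_n+o(1)$.

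The codes of [18] are run by storing the type of the past, which takes up to $N_n=\binom{n+d}{d}$ values. However, (1) reflects only about $n^{d/2}$ distinguishable sources. Half of the stored bits describe the parameter more finely than the data can determine it. We ask how much of this memory a minimax code really needs.

An *$S$-state coder* has states $M_t\in\{1,\dots,S\}$, where $M_0$ is fixed and $M_t$ is a function of $(t,M_{t-1},X_t)$. It codes $X_{t+1}$ with a distribution $q_t(\cdot|M_t)$. These functions are arbitrary and may depend on $n$. Thus we charge only for what is remembered about the data, and not for the clock or the arithmetic coder. Let $R_n(S)$ be the minimax redundancy over such coders.

Finite-memory universal coding was studied by Rajwan and Feder [14] and Meron and Feder [13], and finite-memory estimation by Leighton and Rivest [12]; see the survey [1]. For time-varying machines and random data, polynomial lower bounds on the number of states were obtained for the coin problem in [3], [4]. Wu, Wang, and Deng [17] bound the Fisher information that a finite state can retain about a Gaussian mean. The statement closest to ours is due to Wang [16]: approximating the counts of *every* sequence to within $o(n)$ takes $(1-o(1))N_n$ states. That argument is inherently worst case, since on random data such accuracy is available from a small subsample. To our knowledge, the effect of memory on the constant in (1) has not been determined.

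Let $\underline V(\delta)$ and $\overline V(\delta)$ be the lower and upper limits, as $n\to\infty$, of

$$R_n\big(\lfloor(1-\delta)N_n\rfloor\big)-R_n .$$

*Theorem 1:* For every $k\ge2$,

$$\lim_{\delta\to0}\frac{\underline V(\delta)}{\delta^4}=\lim_{\delta\to0}\frac{\overline V(\delta)}{\delta^4}=c_k,\qquad c_k=\frac{(2/\pi)^k\,\Gamma(k/2)\,\Gamma(3k/2)}{24(k-1)^3\,\Gamma(k)^2}.$$

Moreover, $R_n(S_n)-R_n$ tends to zero if and only if $\liminf S_n/N_n\ge1$. It is bounded if and only if $\liminf S_n/N_n>0$.

The second theorem identifies the property of the counts that is responsible. Let $\phi:\mathfrak X\to\mathbb R^d$ have $\phi(a_k)=0$ and values spanning $\mathbb R^d$, where now $d\le k-1$. Consider an exponential family of positive distributions with sufficient statistic $\phi$, parameterized by the mean $\theta=E_\theta\phi(X)$. Let $\Theta$ be a compact convex set of positive volume $|\Theta|$ in the interior of the set of means.

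The additive group generated by the values of $\phi$ can be written as $\Phi\mathbb Z^r$, where the $d\times r$ matrix $\Phi$ is injective on $\mathbb Z^r$. It is a lattice exactly when $r=d$. Let $\underline s(\varepsilon)$ and $\overline s(\varepsilon)$ be the lower and upper limits of

$$n^{-d}\min\{S:R_n(S)\le R_n+\varepsilon\}.$$

*Theorem 2:* As $\varepsilon\to0$, the following hold.

a) If $r=d$, then $\underline s(\varepsilon)$ and $\overline s(\varepsilon)$ tend to $|\Theta|/|\det\Phi|$.

b) If $r>d$, then $\underline s(\varepsilon)\to\infty$.

c) Suppose that $r>d$ and that, for every $\eta>0$,

$$\inf_{u\in\mathbb Z^r\setminus\{0\}}|u|^{(r-d)/d+\eta}\,|\Phi u|>0.\tag{2}$$

Then both $\underline s(\varepsilon)$ and $\overline s(\varepsilon)$ equal $\varepsilon^{-d(r-d)/(2r)+o(1)}$. When $d<k-1$, condition (2) holds with $r=k-1$ for almost every $\phi$.

*Remark 1:* On three letters, the statistic with values $0,1,2$ needs $O(n)$ states however small $\varepsilon$ is. The statistic with values $0,1,\sqrt2$ needs $n\,\varepsilon^{-1/4+o(1)}$ states. Formula (1) has the same form for both.

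*Remark 2:* Our lower bounds concern the redundancy averaged under $w^*$. They therefore also apply when encoder and decoder share unlimited randomness, since one may fix the best outcome of that randomness.

*Remark 3:* We do not determine $\underline V(\delta)$ or $\overline V(\delta)$ at a fixed $\delta>0$, or show that they are equal there.

Section II sets up notation. Theorem 1 is proved in Section III and Theorem 2 in Section IV. Three estimates used for the lower bounds are proved in the Appendix.

## II. Notations and Definitions

For the full simplex, take $\phi(a_i)$ to be the $i$th unit vector for $i\le d$. Let $\theta_{\min}$ be the smallest of the $k$ letter probabilities. The counts are $T_t=\sum_{i\le t}\phi(X_i)$. The matrix $I=I(\theta)$ is the inverse covariance of $\phi(X)$, and we write $|u|_\theta^2=u^{\mathsf T}Iu$. We have $|\Theta|=1/d!$ and $N_n\sim n^d/d!$. Two Dirichlet integrals give

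$$\tau_k:=(d!)^2\int_\Theta\frac{d\theta}{w^*(\theta)}=\frac{(\pi/2)^k\,\Gamma(k)^2}{\Gamma(k/2)\Gamma(3k/2)},\qquad c_k=\frac1{24d^3\tau_k}.$$

For a given coder, let $D_t(\theta)=E_\theta D(p_\theta\|q_t(\cdot|M_t))$, so that its redundancy is $\sum_{t<n}D_t(\theta)$. Write $\sum'$ for a sum over $n/2\le t<n$, and define

$$\mathcal E_n=\sum\nolimits'\int D_t(\theta)w^*(\theta)\,d\theta-\frac d2\log2 .$$

On average under $w^*$, the first $\lceil n/2\rceil$ symbols cost at least their Bayes redundancy, which is $R_n-(d/2)\log2+o(1)$. Hence

$$\max_\theta D(p_\theta^n\|q)\ge R_n+\mathcal E_n-o(1).\tag{3}$$

Now fix an interior $\theta$ and discard unreachable states. Put

$$Z_t=I^{1/2}(\phi(X_t)-\theta),\qquad G_t=Z_1+\dots+Z_t,$$

$$y_t(m)=E_\theta[G_t\mid M_t=m],\qquad Y_t=y_t(M_t).$$

Thus $Y_t$ is the normalized score of the state, a quantity also followed in [17]. The information lost by time $t$ is $\Lambda_t=E|G_t-Y_t|^2$.

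Let $W_t=Y_{t-1}+Z_t-Y_t$. Since $Y_{t-1}+Z_t=E[G_t|M_{t-1},X_t]$, we have $E[W_t|M_t]=0$. Every later $W_u$ is a function of $M_t$ and of later symbols. So the $W_t$ are orthogonal, and

$$E|W_{s+1}+\dots+W_t|^2=\Lambda_t-\Lambda_s.\tag{4}$$

The prediction made in state $m$ defines an estimate $\hat\theta_t(m)=\sum_xq_t(x|m)\phi(x)$. We compare it with the score through

$$\hat y_t(m)=tI^{1/2}(\hat\theta_t(m)-\theta),\qquad V_t=\min\Big\{1,\frac{|Y_t-\hat y_t(M_t)|}{\sqrt n}\Big\},\qquad \mu_t=EV_t .$$

Finally, $g_t$ is the normal density on $\mathbb R^d$ with mean zero and covariance $t$ times the identity.

## III. Proof of Theorem 1

Fix a small $\eta>0$. By cutting off $g_1$ smoothly, choose a smooth function $\omega$, supported in a ball $|x|\le\rho-1$, such that

$$0\le\omega\le g_1,\qquad \bar\omega:=\int\omega\ge1-\eta,\qquad\int\frac{|\nabla\omega|^2}{g_1}\le(1+\eta)d.$$

Let $K$ be a compact subset of the interior of $\Theta$. Put $b=\theta_{\min}^{-1/2}$, so that $|Z_t|\le b$. Positive constants $C,c$ may depend on $k$ and $\eta$, but not on $\theta$ or $K$. Constants in $O(\eta)$ depend only on $k$. Terms $o(1)$ refer to $n\to\infty$ with $K$ fixed.

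The first lemma says that a good coder loses little information.

*Lemma 1:* If $\limsup\mathcal E_n\le\varepsilon$ along a sequence of lengths, then along that sequence

$$\limsup\frac1{n^2}\sum\nolimits'\int_K(\Lambda_t+n\mu_t^2)\,w^*\,d\theta\le2\varepsilon.$$

The second says that the score then leaves few holes, even at a resolution that does not grow with $n$.

*Lemma 2:* For each $\theta\in K$ there is a function $\chi\ge0$, supported in $|x|\le Cb$ and with $\int\chi\le1$, for which the following holds. Put

$$f_t(x)=E\chi(x-Y_t),\qquad B_t=\{x:|x|\le\rho\sqrt n,\ f_t(x)<(1-\eta)g_t(x)\}.$$

For large $n$, uniformly over coders, $\theta\in K$, and $u<n$,

$$\sum_{n/4\le t\le u}|B_t|\le Cn^{d/2}\Lambda_u.$$

For an integer $L=L(\theta)\ge1$ that is bounded on $K$, define

$$\ell_t=(\Lambda_t-\Lambda_{t-L})/L,\qquad \beta_t=n^{-d/2}|B_{t-L}|.$$

The sums of $\ell_t$ and $\beta_t$ over $n/2\le t\le u$ are at most $\Lambda_u$ and $C\Lambda_u$. Sum again over $u$ and use that $w^*$ is bounded below. Under the hypothesis of Lemma 1 we obtain, up to $o(1)$,

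$$\sum\nolimits'\frac{n-t}{n^2}\int_K\ell_tw^*\le2\varepsilon,\qquad \sum\nolimits'\frac{n-t}{n^2}\int_K\beta_t\le C\varepsilon,\qquad \frac1n\sum\nolimits'\int_K\mu_t^2\le C\varepsilon.\tag{5}$$

The main estimate converts a shortage of states into lost information.

*Proposition 1:* Let $L=\lceil Ab^2\rceil$, where $A=A(k,\eta)$ is sufficiently large. For coders with $S=O(n^d)$ states, uniformly in $n/2\le t<n$,

$$|K|-\frac S{t^d}\le\int_K\Big[(1+O(\eta))\sqrt{d\,\ell_t}+C(L\ell_t+\beta_t+\mu_t)\Big]d\theta+o(1).$$

### A. Lower Value

Consider coders with $S\le(1-\delta)N_n$, and suppose that $\limsup\mathcal E_n\le\varepsilon$ along some sequence of lengths. Since $c_k<1$, we may assume $\varepsilon\le\delta^4$.

Take $K=\{\theta:\theta_{\min}\ge\delta^{3/2}\}$. Then $d!\,|K|=1-O(\delta^{3/2})$. Since $w^*\ge c\,\theta_{\min}^{-1/2}$, we also have $L\le C\delta^{-3/4}w^*$ on $K$.

Write $t=n(1-s)$ with $0<s\le\delta/d$, and put $l_t=\int_K\ell_tw^*$. Multiply Proposition 1 by $d!$ and apply the Cauchy–Schwarz inequality in $\theta$:

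$$\delta-sd-O(\delta^{3/2})\le(1+O(\eta))\sqrt{d\,\tau_kl_t}+C\delta^{-3/4}l_t+C\int_K(\beta_t+\mu_t)+o(1).$$

Multiply by $s(\delta-sd)/n$ and sum over these $t$. The main term on the left converges to

$$\Delta=\int_0^{\delta/d}s(\delta-sd)^2\,\mathrm ds=\frac{\delta^4}{12d^2}.$$

On the right, use (5), with Cauchy–Schwarz in $t$ for the first term and for $\mu_t$. This gives

$$\Delta\le(1+O(\eta))\sqrt{2d\,\tau_k\Delta\,\varepsilon}+C\big(\delta^{9/2}+\delta^{1/4}\varepsilon+\delta\varepsilon+\delta^{5/2}\sqrt\varepsilon\big).$$

The last group of terms is at most $C\delta^{17/4}$. For $\delta$ small in terms of $\eta$, it follows that

$$\varepsilon\ge(1-O(\eta))\frac{\Delta}{2d\,\tau_k}=(1-O(\eta))\,c_k\delta^4.\tag{6}$$

By (3), and since $\eta$ is arbitrary, $\underline V(\delta)\ge(c_k-o(1))\delta^4$ as $\delta\to0$.

### B. Upper Value

We use two published facts.

1. There are asymptotically minimax Bayes mixtures whose priors converge weakly to $w^*$ [18].
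2. Add $1/2$ to each count equal to $0$, add $1$ to each count equal to $1$, add $3/4$ to every other count, and normalize. With $t$ observations, this estimator has relative entropy risk at most $(d/2+o(1))/t$, uniformly on the simplex [2].

Rescaling counts is an old device in adaptive coding [9]. Here the rate of rescaling will be approximately proportional to $1/w^*$. By approximating $d!/(\tau_kw^*)$, choose $\zeta>0$ and a Lipschitz function $h\ge0$ on $\mathbb R^d$ that vanishes off $\{\theta\in\Theta:\theta_{\min}>2\zeta\}$ and satisfies

$$d!\int h=1,\qquad\int h^2w^*\le(1+\eta)/\tau_k.$$

Set $\delta'=(1+\eta)\delta$, $t_0=\lfloor n(1-\delta'/d)\rfloor$, and

$$e(\theta)=\frac{h(\theta)^2\,\delta'^4}{24d^3(1-\delta'/d)^2}.$$

*First phase.* Take the mixture of fact 1 for length $t_0$, multiply it by $\exp e(T_{t_0}/t_0)$, and normalize. The result is exchangeable, so it can be run on the counts. Its normalizing constant tends to $\int w^*\exp e$. By uniform continuity of $e$, its redundancy is at most

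$$R_{t_0}+\log\int w^*\exp e-e(\theta)+o(1),\tag{7}$$

uniformly in $\theta$.

*Second phase.* Partition $\mathbb R^d$ into cubes of side $n^{-1/4}$. Store the cube containing $T_{t_0}/t_0$, and let $h_0$ be the value of $h$ at its center. Define weights

$$u_t=n^{-1/4}\big\lfloor(t-t_0)_+/n^{3/4}\big\rfloor,\qquad \alpha_t=1+h_0u_t,\qquad A_t=\sum_{i\le t}\alpha_i .$$

Starting from $\tilde T_{t_0}=T_{t_0}$, store the integer vector

$$\tilde T_t=\operatorname{round}\big(\tilde T_{t-1}\alpha_{t-1}/\alpha_t\big)+\phi(X_t).$$

Let $\tilde\theta_t=\alpha_t\tilde T_t/A_t$. Predict by applying the rule of fact 2 to the $k$ letter probabilities of $\tilde\theta_t$, each multiplied by $t$. If $\tilde\theta_t$ is ever farther than $n^{-1/3}$ from the stored cube, enter a failure state and predict uniformly thereafter.

*Number of states.* The first phase uses at most $N_{t_0}=(1-\delta'+O(\delta^2)+o(1))N_n$ states. At time $t=t_0+un$,

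$$A_t/\alpha_t=n\big(1-\delta'/d+u-h_0u+O(\delta^2)+o(1)\big).$$

Each cube contributes $(1+o(1))(A_t/\alpha_t)^d$ times its volume. Since $d!\int h=1$, the terms in $u$ cancel in the sum over cubes. The total is again $(1-\delta'+O(\delta^2)+o(1))N_n$. For small $\delta$ and large $n$, this is below $(1-\delta)N_n$.

*Redundancy.* By Hoeffding's inequality, the sums $\sum_{i\le t}(\phi(X_i)-\theta)$ and $\sum_{i\le t}u_i(\phi(X_i)-\theta)$ are $O(n^{3/5})$ for all $t\le n$, except with probability $O(ne^{-cn^{1/5}})$. The loss per symbol is always $O(\log n)$, so the exceptional event is negligible. Rounding has an effect at only $O(n^{1/4})$ times, so

$$\alpha_t\tilde T_t=\sum_{i\le t}\alpha_i\phi(X_i)+O(n^{1/4}).$$

In particular, failure occurs only on the exceptional event.

If $\theta_{\min}\le\zeta$, then $h_0=0$ off that event, and fact 2 gives $D_t(\theta)\le d/(2t)+o(1/n)$.

If $\theta_{\min}>\zeta$, then $h_0=h(\theta)+O(n^{-1/4})$. The prediction is within $o(n^{-1/2})$ of the weighted average with the deterministic weights $\alpha_i=1+h(\theta)u_i$. For these weights, Taylor expansion gives

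$$D_t(\theta)=\frac d2\,\frac{\sum_{i\le t}\alpha_i^2}{A_t^2}+o(1/n)\le\frac d{2t}+\frac{d\,h(\theta)^2}{2t_0^2}\sum_{i\le t}u_i^2+o(1/n).$$

In both cases the second phase costs at most $(d/2)\log(n/t_0)+e(\theta)+o(1)$, uniformly in $\theta$. Adding (7) and using (1),

$$\overline V(\delta)\le\log\int w^*\exp e\le(1+O(\eta))\,c_k\delta^4$$

for small $\delta$. This proves the first assertion of Theorem 1.

### C. The Two Thresholds

If $\liminf S_n/N_n\ge1$, then $\limsup(R_n(S_n)-R_n)\le\overline V(\delta)$ for every $\delta>0$, so the difference tends to zero. Otherwise (6) applies along a subsequence for some $\delta>0$, and it does not.

If $S_n/N_n$ is bounded below, use a minimax mixture for a sufficiently small fixed fraction of the symbols. Then freeze the state and predict with the estimator of fact 2. The excess is $O(1)$.

Suppose instead that $S_n/N_n\to0$ along a subsequence. Fix $j$ and a small $\delta$, and apply (6) to the same coder at the lengths $\lceil n/2^i\rceil$, $0\le i<j$. The corresponding blocks of time are disjoint. As in (3), the excess is asymptotically at least $jc_k\delta^4/2$. Since $j$ is arbitrary, it is unbounded. ∎

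## IV. Extension to Exponential Families

We now prove Theorem 2. Formula (1) and the asymptotic least favorability of $w^*$ hold by [6]. Hence (3)–(5) and Lemmas 1 and 2 hold with the same proofs, with $b$ a constant. Constants may now depend on the family and on $K$.

### A. Lattice Statistics

The minimax code is a Bayes mixture [18, Lemma 5 and Remark 9], so its predictions depend only on $t$ and $T_t$. Store $T_t$ while it is within $n^{2/3}$ of $t\Theta$, and otherwise enter a failure state. This takes $(|\Theta|/|\det\Phi|+o(1))n^d$ states and adds $o(1)$ to the redundancy.

For the converse, we may assume $S=O(n^d)$. Proposition 1 holds with $S$ replaced by $|\det\Phi|S$, as noted after its proof. Average it over $(1-2\eta)n\le t\le(1-\eta)n$ and use (5). For $\varepsilon\le1$ this gives

$$|\det\Phi|\,\underline s(\varepsilon)\ge(1-2\eta)^d\big(|K|-C\sqrt\varepsilon\big).$$

Let $\varepsilon\to0$, then $\eta\to0$ and $|K|\to|\Theta|$. This proves a).

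### B. Lower Bound for Nonlattice Statistics

Fix $\eta$ and a set $K$ of positive volume. Write the sum of $\phi$ over $L$ symbols as $\Phi J$, with $J\in\mathbb Z^r$. Then $J$ is a nondegenerate $r$-dimensional random walk, so each of its values has probability at most $CL^{-r/2}$. Choose $C_0\ge1$ so that $|J-EJ|\le C_0\sqrt L/2$ with probability at least $3/4$, and call such values typical. Let

$$\varrho_L=\min\{|\Phi u|:u\in\mathbb Z^r,\ 0<|u|\le C_0\sqrt L\}.$$

We claim that, with $c$ independent of $L$,

$$\underline s(\varepsilon)\ge cL^{(r-d)/2}\quad\text{whenever}\quad\varepsilon\le c\,\varrho_L^2/L.\tag{8}$$

By (5), there is a $t\in[n/2,3n/4]$ such that $L\ell_t/\varrho_L^2+\beta_t+\mu_t$ is small on half of $K$. It can be made as small as we wish by the choice of $c$. Fix $\theta$ in that half, and put

$$H=G_t-G_{t-L},\qquad U=Y_{t-L}+H-Y_t.$$

By (4), $E|U|^2=L\ell_t$. Distinct typical values of $J$ give values of $H$ at least $2c_1\varrho_L$ apart, for some $c_1>0$.

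Call a state at time $t-L$ good if, given that state, the event $\{|U|<c_1\varrho_L,\ V_t<1\}$ has probability at least $3/4$. By Markov's inequality, the other states have small total probability. Their contribution to $f_{t-L}$ therefore has small integral. But $f_{t-L}\ge cn^{-d/2}$ on $\{|x|\le\sqrt n\}\setminus B_{t-L}$. So a set of $x$ in this ball, of volume at least $cn^{d/2}$, lies within distance $C$ of the score of some good state.

From a good state, with probability at least $1/2$, the event above occurs and $J$ is typical. Two such continuations that end in the same state have the same $J$. They therefore reach at least $cL^{r/2}$ states $m$, each with

$$|y_t(m)-x|\le C\sqrt L,\qquad |\hat y_t(m)|\le3\sqrt n .$$

Integrating over $x$ shows that at least $cn^{d/2}L^{(r-d)/2}$ states satisfy the second inequality. A given state satisfies it on a set of $\theta$ of volume $O(n^{-d/2})$. Integrating over $\theta$ proves (8).

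Since $\varrho_L>0$ for every $L$, part b) follows. Under (2) we have $\varrho_L^2/L\ge L^{-r/d-o(1)}$, which gives the lower bound in c).

For $\Phi$ in a bounded set, the condition $|\Phi u|\le|u|^{-(r-d)/d-\eta}$ has measure $O(|u|^{-r-d\eta})$. This is summable over $u$, so the last assertion of c) follows from the Borel–Cantelli lemma.

### C. Upper Bound for Nonlattice Statistics

We first approximate $\phi$ by a lattice-valued statistic. In exponents of $Q$, the term $o(1)$ refers to $Q\to\infty$. Put $a=(r-d)/d$.

By (2), the body $\{u:|u|\le Q,\ |\Phi u|\le Q^{-a}\}$ has first successive minimum at least $Q^{-o(1)}$ with respect to $\mathbb Z^r$. Mahler's transference theorem [5, Ch. VIII] bounds by $r!$ the product of this minimum and the last minimum of the polar body. So there are $r$ independent integer vectors whose components in the row space of $\Phi$ have length at most $Q^{a+o(1)}$, and whose orthogonal components have length at most $Q^{-1+o(1)}$.

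Their determinant is at least $1$ in absolute value. By Laplace expansion, some $d$ of them are the rows of a matrix $P=B\Phi+P'$ with

$$\|B\|\le Q^{a+o(1)},\qquad|\det B|\ge Q^{r-d-o(1)},\qquad\|P'\|\le Q^{-1+o(1)}.$$

Hence $\|B^{-1}\|\le Q^{-a+o(1)}$. Replacing $\Phi$ by $B^{-1}P$ changes $\phi$ by at most $Q^{-r/d+o(1)}$. The new statistic takes values in $B^{-1}\mathbb Z^d$. This lattice has density at most $Q^{r-d+o(1)}$ and a cell of diameter at most $1$.

Let $\phi_i$ be this approximation for $Q_i=2^{i/(2r)}Q$. Put $\eta_i=\max|\phi_i-\phi|$ and $F_i(\theta)=E_\theta\phi_i$. Near $\Theta$, the map $F_i$ is within $O(\eta_i)$ of the identity in $C^2$. For large $Q$, all the $F_i$ therefore have smooth inverses on a fixed bounded neighborhood of $\Theta$.

Let $n_i=\lceil n/2^i\rceil$, and choose $j$ with $n_j$ of order $n^{1/(2k)}$. Code the first $n_j$ symbols by their minimax mixture, and set $\tilde\theta=T_{n_j}/n_j$. In the epoch from $n_{i+1}$ to $n_i$, proceed as follows.

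1. At the start, round $tF_i(\tilde\theta)$ to a point $\tilde T$ of the $i$th lattice.
2. Add $\phi_i(X_t)$ to $\tilde T$ at each step.
3. Predict with $p_{\tilde\theta}$, where $\tilde\theta=F_i^{-1}(\tilde T/t)$. Enter a failure state if $\tilde T/t$ leaves the neighborhood.

The number of states is at most $C\max_in_i^dQ_i^{r-d+o(1)}\le n^dQ^{r-d+o(1)}$.

For $s$ in epoch $i$, let $z_s=DF_i(\theta)^{-1}(\phi_i(X_s)-F_i(\theta))$. For $s\le n_j$, let $z_s=\phi(X_s)-\theta$. These vectors are independent, bounded, and centered. Since $DF_i=\operatorname{Cov}(\phi_i,\phi)I$, the difference $z_s-(\phi(X_s)-\theta)$ is uncorrelated with $\phi(X_s)$. Thus $E|z_s|_\theta^2\le d+C\eta_i^2$.

Except with probability smaller than any power of $1/n$, we have $|\sum_{s\le t}z_s|\le\sqrt t\log n$ for all $t\le n$. On this event, Taylor expansion and induction over the epochs give

$$t(\tilde\theta_t-\theta)=\sum_{s\le t}z_s+O(\log^3n).$$

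Indeed, the linear parts of $F_i$ and $F_i^{-1}$ cancel, and each of the $O(\log n)$ epochs adds an error $O(\log^2n)$. Consequently

$$D_t(\theta)\le\frac1{2t^2}\sum_{s\le t}E|z_s|_\theta^2+O(t^{-3/2}\log^4n).$$

Sum over $t\ge n_j$ and use (1). The excess over $R_n$ is asymptotically at most $C\sum_i\eta_i^2\le Q^{-2r/d+o(1)}$. Taking $Q=\varepsilon^{-d/(2r)-o(1)}$ completes the proof. ∎

## Appendix

### Proof of Lemma 1. From Redundancy to Lost Information

We use the integration by parts behind the van Trees inequality [10]. Let $v$ be smooth and compactly supported in the interior of $\Theta$, with $0\le v\le w^*$ and $v=w^*$ on $K$. Let $\pi_t=P_\theta(|\hat\theta_t-\theta|>n^{-1/4})$. Pinsker's and Markov's inequalities give $\sum'\int\pi_tw^*=O(\sqrt n)$.

Take a smooth compactly supported cutoff $\varphi$, with values in $[0,1]$ and equal to $1$ on the unit ball. Put

$$h=\varphi\big(n^{1/4}(\hat\theta_t-\theta)\big)(\hat\theta_t-\theta).$$

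For every positive function $f$, we have $D(p\|q)\ge E_p\log f+1-E_qf$. The choice $f=1-h^{\mathsf T}I(\phi-\theta)$ gives, uniformly on the support of $v$,

$$D_t(\theta)\ge\big(\tfrac12-o(1)\big)E|h|_\theta^2 .$$

The function $-\operatorname{div}_\theta h$ is bounded, and it equals $d$ when $|\hat\theta_t-\theta|\le n^{-1/4}$. Also $\nabla_\theta P_\theta(M_t=m)=E[I^{1/2}G_t;M_t=m]$. Integration by parts therefore yields

$$\int v\,E[G_t\cdot I^{1/2}h]=d\int v+O\Big(n^{-1/4}+\int v\pi_t\Big).$$

Let $e_t=E|G_t-tI^{1/2}h|^2$. Expanding the square and using $E|G_t|^2=td$,

$$\limsup\sum\nolimits'\int\frac{v\,e_t}{2t^2}\le\varepsilon+\frac d2(\log2)\Big(1-\int v\Big).$$

Since $h$ is a function of $M_t$,

$$e_t=\Lambda_t+E|Y_t-tI^{1/2}h|^2\ge\Lambda_t+n(\mu_t^2-\pi_t).$$

Restrict the integral to $K$, use $t\le n$, and let $\int v\to1$. ∎

### Proof of Lemma 2. The Score Leaves Few Holes

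We express the effect of forgetting as a singular integral. The use of a weak-type estimate to control a measure subject to a differential constraint is borrowed from De Philippis and Rindler [8].

Let $\psi_0$ be a Schwartz probability density whose Fourier transform is supported in the unit ball. Choose $R$ so that $\int\psi_0(x)(1-|x|^2/R^2)\,dx\ge1-\eta/2$. Define

$$\psi(x)=b^{-d}\psi_0(x/b)\Big(1-\frac{|x|^2}{R^2b^2}\Big),\qquad\chi(x)=b^{-d}\psi_0(x/b)\,1_{\{|x|\le Rb\}}.$$

Then $\psi\le\chi$, and $\hat\psi$ is supported in $|\xi|\le1/b$. Let $\nu$ be the law of $Z_1$, and let $\Psi_s=\psi*\nu^{*s}$.

Because $E[W_s|Y_s]=0$, Taylor's formula gives, for smooth $F$,

$$EF(Y_{s-1}+Z_s)-EF(Y_s)=\sum_{i,j}\int\partial_i\partial_jF\,d\lambda_s^{ij},$$

where

$$\lambda_s^{ij}=E\int_0^1(1-a)\,W_s^iW_s^j\,\delta_{Y_s+aW_s}\,da$$

has total variation at most $E|W_s|^2$. Take $F=\Psi_{t-s}(x-\cdot)$ and sum over $s$. The left side telescopes:

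$$\Psi_t(x)-E\psi(x-Y_t)=\sum_{i,j}\sum_{s=1}^t\big(\partial_i\partial_j\Psi_{t-s}*\lambda_s^{ij}\big)(x).\tag{9}$$

Give $\mathbb Z\times\mathbb R^d$ counting measure times Lebesgue measure, and the distance $\|(s,x)\|=\sqrt{|s|}+|x|$. This is a doubling space. The Calderón–Zygmund theorem [7, Ch. III] states the following. Suppose that convolution with $\mathcal K$ has $L^2$ norm at most $C$, and that

$$\sup_y\int_{\|z\|>2\|y\|}|\mathcal K(z-y)-\mathcal K(z)|\,dz\le C.\tag{10}$$

Then $\{|\mathcal K*\lambda|>a\}$ has measure at most $C'\|\lambda\|_1/a$, where $C'$ depends only on $C$ and $d$. For bounded continuous kernels, this extends to finite measures by mollification.

We check the hypotheses, uniformly in $b\ge1$, for $\mathcal K_s=\partial_i\partial_j\Psi_s$ when $s\ge0$ and $\mathcal K_s=0$ when $s<0$.

On $|\xi|\le1/b$, Taylor's formula gives $|\hat\nu(\xi)|\le1-|\xi|^2/4$. Thus $\sum_s|\hat{\mathcal K}_s(\xi)|\le4\|\psi\|_1$, which is the $L^2$ bound.

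On the same set, $|\nabla\log\hat\nu|\le C|\xi|$, and derivatives of $\log\hat\nu$ of order $p\ge2$ are $O(b^{p-2})$. Put $\sigma_s=\sqrt{b^2+s}$. It follows that $\xi\mapsto\hat\Psi_s(\xi/\sigma_s)$ and its derivatives of any fixed order are bounded by $Ce^{-c|\xi|^2}$. Fourier inversion gives

$$|\nabla^p\Psi_s(x)|\le C\sigma_s^{-d-p}(1+|x|/\sigma_s)^{-d-1},\qquad p\le4.$$

Hence $\|\nabla\mathcal K_s\|_1\le C\sigma_s^{-3}$. Since $Z_1$ has mean zero and $E|Z_1|^2=d$, also $\|\mathcal K_{s+1}-\mathcal K_s\|_1\le C\sigma_s^{-4}$ for $s\ge0$.

Let $a=\|y\|$ in (10). Times $s>2a^2$ contribute at most

$$C\sum_{s>2a^2}(as^{-3/2}+a^2s^{-2})\le C.$$

For the remaining times, bound the two kernels separately. Both arguments have norm greater than $a$ and time coordinate at most $3a^2$. They contribute at most

$$C\sum_{a^2/4<s\le3a^2}\frac1s+C\sum_{0\le s\le a^2/4}\sigma_s^{-2}\min\{1,\sigma_s/a\}\le C.$$

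This proves (10).

Finally, Fourier inversion and dominated convergence give $\Psi_t=(\int\psi)g_t+o(t^{-d/2})$, uniformly in $x$ and in $\theta\in K$. For $n/4\le t<n$ and $x\in B_t$, the left side of (9) therefore exceeds $cn^{-d/2}$. The measures $\lambda_s^{ij}$ with $s\le u$ have total variation at most $C\Lambda_u$ altogether. The weak-type bound proves the lemma. ∎

### Proof of Proposition 1. Counting the States

Let $\omega_t(x)=t^{-d/2}\omega(x/\sqrt t)$. The lattice $\mathcal L=I^{1/2}\mathbb Z^d$ has density $\gamma=(\det I)^{-1/2}$. We estimate

$$\mathcal N(\theta)=\sum_m\omega_t(\hat y_t(m))$$

in two ways.

A state $m$ contributes only when $|\theta-\hat\theta_t(m)|=O(n^{-1/2})$, and on that set $I(\theta)$ is constant up to $o(1)$. A change of variables gives

$$t^d\int_K\frac{\mathcal N}{\gamma}\,d\theta\le S(\bar\omega+o(1)).\tag{11}$$

For the lower estimate, fix $\theta$. We have

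$$|u|_\theta^2=\sum_{i\le d}\frac{u_i^2}{\theta_i}+\frac{(u_1+\dots+u_d)^2}{\theta_k}.$$

So distinct points of $\mathcal L$ are at least $2$ apart, and $\mathcal L$ has a cell of diameter $O(b)$ containing the origin. Let $\kappa$ be the convolution of $\omega_L$ with the uniform distribution on this cell. Then

$$\int\kappa=\bar\omega,\qquad\sum_{z\in\mathcal L}\kappa(x-z)=\gamma\bar\omega\quad\text{for every }x.\tag{12}$$

The increment $H=G_t-G_{t-L}$ lies in a coset of $\mathcal L$. Let $\mathcal Z$ be the points of that coset with $|z|\le\rho\sqrt L$. Since $L\theta_{\min}\ge A$, Stirling's formula gives, for large $A$ and uniformly in $\theta$,

$$P(H=z)\ge(1-\eta)g_L(z)/\gamma\ge cL^{-d/2}/\gamma,\qquad z\in\mathcal Z.\tag{13}$$

Let $v$ be in the support of $\chi$. Both $|v|$ and the cell diameter are at most $C\sqrt{L/A}$. For large $A$, the set $\mathcal Z$ thus contains every point $z$ of the coset with $\kappa(v-z)\ne0$. A Riemann sum also gives

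$$\sum_{z\in\mathcal Z}\frac{|\nabla\kappa(v-z)|^2}{P(H=z)}\le(1+O(\eta))\frac{\gamma^2d}L.\tag{14}$$

Define

$$F(x)=\sum_m\omega_t(\hat y_t(m))\,\kappa(x-y_t(m)),\qquad\text{so that}\quad\int F=\bar\omega\mathcal N.$$

Put $U=Y_{t-L}+H-Y_t$. By (4), $E|U|^2=L\ell_t$.

Fix $x$ and a state $m$ at time $t-L$ such that $v=x-y_{t-L}(m)$ is in the support of $\chi$. For each $z\in\mathcal Z$, draw the next $L$ symbols from their law given $H=z$. Let $m_z$, $U_z$, and $V_z$ be the resulting values of $M_t$, $U$, and $V_t$. The states $m_z$ with $|U_z|<1$ are distinct, because the points $z$ are at least $2$ apart. For these states,

$$\omega_t(\hat y_t(m_z))\ge\omega_t(x)-Cn^{-d/2}\big(V_z+\sqrt{L/n}\big).$$

For every $z$ we also have

$$1_{\{|U_z|<1\}}\,\kappa(v-z+U_z)\ge\kappa(v-z)+\nabla\kappa(v-z)\cdot U_z-CL^{-d/2}|U_z|^2.$$

When $|U_z|<1$, this is Taylor's formula. Otherwise the right side is negative once $C$ is large enough.

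Keep only these distinct states in the sum defining $F(x)$, and average over the drawn symbols. Use (12) for the constant term, Cauchy–Schwarz with (14) for the linear term, and (13) for the remainders. Writing $E_m$ for expectation given $M_{t-L}=m$, we get

$$\frac{F(x)}\gamma\ge\omega_t(x)\Big[\bar\omega-(1+O(\eta))\sqrt{\tfrac dL\,E_m|U|^2}\Big]-Cn^{-d/2}\Big(E_m\big[|U|^2+V_t\big]+\sqrt{L/n}\Big).$$

Now let $x$ lie in the support of $\omega_t$ and outside $B_{t-L}$. For large $n$,

$$f_{t-L}(x)\ge(1-2\eta)\omega_t(x)\qquad\text{and}\qquad f_{t-L}(x)\ge cn^{-d/2}.$$

Average the preceding bound over $m$, with the probability weights

$$P(M_{t-L}=m)\,\chi(x-y_{t-L}(m))/f_{t-L}(x),$$

and integrate over these $x$. Since $\int\chi\le1$, Jensen's inequality gives

$$\frac{\bar\omega\mathcal N}\gamma\ge\bar\omega^2-(1+O(\eta))\sqrt{d\,\ell_t}-C(L\ell_t+\beta_t+\mu_t)-o(1).$$

Integrate over $K$, compare with (11), and divide by $\bar\omega^2$. ∎

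*Remark 4:* For a lattice family as in Theorem 2, take $\mathcal L=I^{1/2}\Phi\mathbb Z^d$. This multiplies the right side of (11) by $|\det\Phi|$. On the compact set $\Theta$, the cells have bounded diameter and the minimum distance is bounded below. Inequality (13) follows from the lattice local limit theorem, since the values of $\phi$ include $0$ and generate the lattice. Replace the threshold $|U_z|<1$ by half the minimum distance. The rest of the proof is unchanged.
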